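# Deep Sparse Networks with Fixed Thresholds Need Exponential Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Song, Zhang and Zhang train the last layer of a random network of width $m$ and depth $L$ in subquadratic time per iteration, using a threshold that lets only $O(m^{1-\gamma})$ neurons per layer fire. Their width is polynomial in $L$ when the threshold is rescaled by the norm of each layer's input. They ask whether a fixed threshold can do the same.

We show that it cannot, and that no other threshold activation helps. Give every layer of a bias-free Gaussian network its own threshold, and give every neuron an arbitrary measurable response beyond that threshold. Keeping all layers nonzero and $O(m^{1-\gamma})$-sparse with high probability then requires $m^{1-\gamma}\ge(\gamma\log m)^{2L-O(1)}$. The thresholded ReLU attains this bound up to $O(1)$ layers. We also determine the critical firing density, which is $11.69\%$ for monotone activations and $4.16\%$ for general ones. The attainable depth is logarithmic in $m$ below this density and exponential above it.

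Finally, we settle their question about the factor $\lambda_*^{-4}$ in the width of the rescaled network, where $\lambda_*$ is the least eigenvalue of the hidden-layer kernels. The optimal exponent is $1$.

## 1 Introduction

A layer whose input has few nonzero entries is cheap to evaluate. Several fast training algorithms create this situation by raising the threshold of the ReLU until only a fraction $m^{-\gamma}$ of the $m$ neurons fire [SYZ21, SZZ]. In the first layer this is easy, because the data have unit norm. In later layers the firing rate is determined by the norm of the previous output, which is random.

Song, Zhang and Zhang [SZZ] meet this difficulty directly. Their ITCS 2024 paper uses one fixed threshold. In the revised version they note that norm errors can then grow geometrically, so that their analysis would need a factor $(C\log m)^{2L+O(1)}$ in the width. They switch to a threshold proportional to the input norm, and leave open whether the switch is necessary.

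The failure of one activation would say little, since activations can be redesigned. Price, Daultry Ball, Lam, Jones and Tanner [PBL+24] stabilize the shifted ReLU by clipping it, and they train deep networks at $85\%$ sparsity. Dent and Tanner [DT26] reach $90\%$. One could also tune each layer separately, or let the activation depend on the width. This leads to the following question:

<p align="center"><i>Can any choice of fixed thresholds and activations keep a deep random network sparse at polynomial width?</i></p>

Without biases the answer is no, once the firing density is below an explicit constant. Gaussian biases escape the bound only if some layers are driven mostly by their biases. At polynomial sparsity, the firing neurons of such a layer come almost entirely from a small set that does not depend on the input.

### 1.1 Our Results

A *fixed-threshold network* has independent centered Gaussian weights and a deterministic threshold $\tau_\ell$ in layer $\ell$. Each neuron applies its own measurable activation, which vanishes on $[-\tau_\ell,\tau_\ell]$ and is nonzero above $\tau_\ell$ (Definition 2.1). The class contains shifted and thresholded ReLUs, soft and hard thresholding, their clipped versions, and step functions. We write $h_\ell$ for the output of layer $\ell$ on a given input. For a constant $\gamma\in(0,1)$, define the critical depth
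$$L_c:=\frac{(1-\gamma)\log m}{2\log(\gamma\log m)} .$$

Our main theorem applies to the whole class.

**Theorem 1.1 (Lower bound, special case of Theorem B.1).** *There are constants $c,C>0$ such that, for all large $m$, every bias-free fixed-threshold network and every input satisfy*
$$\Pr\big[\,1\le\|h_\ell\|_0\le 2m^{1-\gamma}\ \text{ for all }\ell\le L\,\big]\le(1-c)^{\lfloor L/(L_c+C)\rfloor}.$$
*In particular, a success probability above $1-c$ requires $m^{1-\gamma}\ge(\gamma\log m)^{2(L-C)}$, and hence $m\ge L^{\Omega(L)}$.*

The next theorem shows that this is optimal up to an additive constant in the depth. It also shows that the fixed-threshold network of [SZZ] loses the ability to fit the data, in addition to its sparsity.

**Theorem 1.2 (Sharp transition).** *Consider the fixed-threshold network of [SZZ] with $b=\sqrt{2\gamma\log m}$ on a unit input. With probability $1-o(1)$, the following hold.*

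- *Every layer $\ell\le L_c$ has $1\le\|h_\ell\|_0\le2m^{1-\gamma}$.*
- *At layer $\ell=\lceil L_c\rceil+3$, we have $h_\ell=0$ if $\|h_1\|_2<1$, and $\|h_\ell\|_0=(1/2+o(1))m$ if $\|h_1\|_2>1$.*

*Each of the two cases has probability $1/2+o(1)$.*

Thus, for $L\ge\lceil L_c\rceil+4$, each data point reaches the last layer as the zero vector with probability at least $1/2-o(1)$. Its prediction is then $0$ for every last weight matrix $W_L$. With $n$ labels in $\{\pm1\}$, the best $W_L$ has expected squared error at least $(1/2-o(1))n$.

We next consider layers in which a constant fraction of the neurons may fire. Let $p$ and $P$ be the standard Gaussian density and upper tail, and set
$$\alpha_{\rm gen}(u):=\frac{u^2-1}{2},\qquad \alpha_{\rm mon}(u):=\frac{u\,p(u)}{2P(u)} .$$
Call a depth $L=L(m)$ *attainable at density $\rho$* if some bias-free fixed-threshold network, on a unit input, has $1\le\|h_\ell\|_0\le\rho m$ for all $\ell\le L$ with probability $1-o(1)$.

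**Theorem 1.3 (Critical density).** *Let $\alpha=\alpha_{\rm gen}$ for general activations and $\alpha=\alpha_{\rm mon}$ for monotone ones. Let $\rho_*:=P(u_*)$, where $u_*>0$ solves $\alpha(u_*)=1$. So $\rho_*=P(\sqrt3)\approx0.0416$ in the first case and $\rho_*\approx0.1169$ in the second. Fix $\rho=P(u)\in(0,1/2)$ and $\epsilon\in(0,1)$.*

- *If $\rho<\rho_*$, then the depth $(1-\epsilon)\frac{\log m}{2\log\alpha(u)}$ is attainable and the depth $(1+\epsilon)\frac{\log m}{2\log\alpha(u)}$ is not.*
- *If $\rho>\rho_*$, then a depth $e^{\Omega(m)}$ is attainable.*

Our last result concerns the norm-scaled network. There, [SZZ, Theorem 1.1] proves linear convergence of the Gauss-Newton method when $m^{1-\gamma}\ge\widetilde O(n^4L^4\lambda_L^{-4}\lambda_*^{-4})$. Here $\lambda_L$ and $\lambda_*$ are the least eigenvalues of the tangent kernel and of the hidden-layer kernels. The authors ask whether the dependence on $\lambda_*$ is necessary.

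**Theorem 1.4 (The exponent of $\lambda_*$).** *Consider the norm-scaled network with $b=\sqrt{2\gamma\log m}$.*

- *(Lower bound) There are three unit vectors in $\mathbb R^2$ such that, for every $L\ge\lceil\log_2\log m\rceil+3$, we have $m^{1-\gamma}=\Theta(1/\lambda_*)$ and $\lambda_L=(1-o(1))/b^2$. Yet the Gram matrix of the last layer is singular at initialization with probability $1-o(1)$.*
- *(Upper bound) The conclusion of [SZZ, Theorem 1.1] holds whenever $m^{1-\gamma}\ge C\,n^4L^2\lambda_L^{-4}\lambda_*^{-1}\log^{C}(mnL)$, for an absolute constant $C$.*

In the example, $\lambda_L$ is asymptotically as large as it can be, but the first Gauss-Newton step is undefined. So no condition of the form $m^{1-\gamma}\ge\lambda_*^{-1+\epsilon}(nL\lambda_L^{-1}\log m)^{O(1)}$ suffices. At the smallest allowed $L$, the failing width is at least $\exp(2^{L-4})$.

### 1.2 Related Work

**Signal Propagation with Sparse Activations.** At infinite width, the squared norm of a layer follows a deterministic variance map [PLR+16]. That this map can be unstable is known. It is shown for the shifted ReLU and soft thresholding in [PBL+24], and its slope for the thresholded ReLU is computed in [SZZ]. For a fixed activation, the $1/m$ expansion of [RYH22] multiplies the variance of the fluctuations by the squared slope in each layer, which suggests the depth scale in Theorem 1.3. Dent and Tanner [DT26] use this expansion in the stable case. These works study a given activation near a fixed point. We know of no earlier finite-width lower bound that holds for all threshold activations. The initializations in [PBL+24, DT26] use Gaussian biases, which Theorem B.1 covers.

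**Random Threshold Networks.** The closest predecessor of Theorem 1.3 is due to Kuśmierz, Ogawa and Toyoizumi [KOT20]. From mean-field equations and simulations, they find that recurrent Gaussian networks of binary neurons cannot sustain an activity below about $11\%$. Our constant for monotone activations is theirs. We prove that no monotone activation improves on it in a finite feedforward network, and we find the corresponding constant without monotonicity.

**Nearby Inputs.** Vershynin [Ver20] observes that narrow threshold networks need separated data. Monteforte and Wolf [MW12] describe spiking networks in which very small perturbations decay while larger ones decorrelate the state. The lower bound in Theorem 1.4 rests on an effect of this kind. Its upper bound refines the convexity argument of [SZZ].

**Roadmap.** Section 2 defines the networks, Section 3 outlines the proofs, and Section 4 discusses their limits. Complete proofs are in the appendix.

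## 2 Preliminaries

### 2.1 Notations

Logarithms are natural unless a base is shown, and $\log0=-\infty$. We write $\|h\|_0$ for the number of nonzero entries of $h$. We set $\widehat h:=h/\|h\|_2$, with $\widehat0:=0$. The letters $Z,Z_r$ denote independent standard Gaussians, and $M(u):=\mathbb E[Z^2\mathbf 1[Z>u]]$. Asymptotic notation refers to $m\to\infty$ with $\gamma$ or $\rho$ fixed. The constants $c,C>0$ may change from line to line.

### 2.2 Problem Setup

**Fixed Thresholds.** We absorb all weight variances into the activations and thresholds.

**Definition 2.1.** A *fixed-threshold network* of width $m$ maps an input $h_0\ne0$ to
$$z_\ell=W_\ell h_{\ell-1}+\beta_\ell B_\ell\in\mathbb R^m,\qquad h_{\ell,r}=\phi_{\ell,r}(z_{\ell,r}),\qquad \ell=1,2,\dots$$
All entries of the matrices $W_\ell$ and the vectors $B_\ell$ are independent standard Gaussians. Each $\phi_{\ell,r}:\mathbb R\to\mathbb R$ is Borel measurable, zero on $[-\tau_\ell,\tau_\ell]$, and nonzero on $(\tau_\ell,\infty)$. The numbers $\tau_\ell,\beta_\ell\ge0$ and the functions $\phi_{\ell,r}$ are deterministic, and may depend on $m$, $L$ and the data.

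The network is *bias-free* if all $\beta_\ell=0$. It is *monotone* if each $|\phi_{\ell,r}(z)|$ is nondecreasing in $|z|$ on both half-lines.

Let $X_\ell:=\|h_\ell\|_2^2$. Given the earlier layers, the entries of $z_\ell$ are i.i.d. $\mathcal N(0,X_{\ell-1}+\beta_\ell^2)$, so $(X_\ell)$ is a Markov chain. The *signal share* of layer $\ell$ is $X_{\ell-1}/(X_{\ell-1}+\beta_\ell^2)$. The layer is *$(k,\theta)$-good* if $1\le\|h_\ell\|_0\le k$ and its signal share is at least $\theta$. For bias-free networks we take $\theta=1$.

The fixed-threshold network of [SZZ] is bias-free, with $\phi_{\ell,r}(z)=(mM(b))^{-1/2}z\,\mathbf 1[z>b]$.

**Norm-Scaled Thresholds.** The revised network of [SZZ] replaces the threshold $b$ in the last formula by $b\|h_{\ell-1}\|_2$. Its last layer uses the shifted ReLU with the same threshold and scale, followed by random output signs. For unit inputs $x_1,\dots,x_n$, let $h_{i,\ell}$ be the hidden vectors, and let $S_i$ be the set of last-layer neurons that fire on $x_i$. A Gauss-Newton step inverts the Gram matrix
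$$(G_L)_{ij}=\langle h_{i,L-1},h_{j,L-1}\rangle\cdot\frac{|S_i\cap S_j|}{mM(b)}.$$

**Kernels.** Let $\varphi(z):=z\mathbf 1[z>b]$. For standard Gaussians $U,V$ with correlation $s$, put
$$\psi(s):=\mathbb E[\varphi(U)\varphi(V)]/M(b),\qquad \Pi(s):=\Pr[U>b,\,V>b].$$
Let $(K_0)_{ij}=\langle x_i,x_j\rangle$. With all operations entrywise, let $K_\ell=\psi(K_{\ell-1})$ for $1\le\ell<L$, and let $K_L=K_{L-1}\cdot\Pi(K_{L-1})/M(b)$. Set $\lambda_\ell:=\lambda_{\min}(K_\ell)$ and $\lambda_*:=\min_{1\le\ell\le L-2}\lambda_\ell$, with $\lambda_*:=1$ if $L=2$.

## 3 Technical Overview

### 3.1 Fixed Thresholds

**Why the Variance Map Is Not Enough.** In a sparse layer, the threshold lies at least $u$ standard deviations from zero, where $mP(u)\approx k$. Raising $\log X_{\ell-1}$ by $w$ then multiplies every tail probability of every neuron by at least $e^{\alpha(u)w}$. So the mean of $X_\ell$ is unstable. For an arbitrary activation, however, the mean may be infinite or come from rare events, and $X_\ell$ may have large atoms. We therefore track the largest probability that $\log X_\ell$ lies in an interval of a given length.

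**A Two-Point Inequality.** Suppose some input norm sends $\log X_\ell$ into a short interval with probability $0.99$. A characteristic function argument shows that $X_\ell$ must then consist of many small contributions. Thinning these contributions shifts $X_\ell$ almost deterministically. It follows that for two values of $\log X_{\ell-1}$ at distance $w$, the probabilities of hitting an interval of length nearly $\alpha(u)w$ add up to little more than $1$.

**Iterating Without Loss.** We pair the lowest quantiles of $\log X_{\ell-1}$ with the highest ones and apply the inequality to each pair. The interval grows by a factor of nearly $\alpha(u)$, while the probability of missing it barely decreases. The first layer supplies a spread of order $k^{-1/2}$. Once the spread changes the firing rate by a factor $8k$, the next layer is zero or too dense with constant probability.

### 3.2 Norm-Scaled Thresholds

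**Merging of Nearby Inputs.** The kernel separates two inputs at a small angle $\delta$ only through the neurons that fire on exactly one of them. A finite layer has $O(\delta m^{1-\gamma})$ such neurons in expectation. If it has none, it acts linearly on the two inputs and shrinks their angle by a factor of order $b$. Later layers are then even less likely to separate them.

**Relative Errors.** For the upper bound, we track one minus the correlation in relative terms. The kernel map is concave in this variable, so it never increases a relative error. A variance-sensitive bound shows that each layer adds relative error $\widetilde O((m^{1-\gamma}\lambda_*)^{-1/2})$.

## 4 Discussion and Future Directions

Our results answer both questions of [SZZ] on the depth dependence of the width. Without biases, their rescaling of the threshold cannot be replaced by a better threshold activation. With the rescaling, one factor $1/\lambda_*$ is necessary and sufficient. Several questions remain.

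**Calibrated and Trained Networks.** Our thresholds are chosen before the weights are sampled. We do not treat batch normalization, trained thresholds or residual connections.

**Other Weights.** The proof uses centered Gaussian weights. The mean-field analysis of [KOT20] suggests that heavy-tailed weights allow much lower densities. What depth do they allow at finite width?

**The Remaining Exponents.** We make no claim that the powers of $n$, $L$ and $\lambda_L$ in Theorem 1.4 are optimal.

# Appendix

**Roadmap.** Section A lists standard facts. Section B proves the general lower bound and Theorem 1.1. Sections C, D and E prove Theorems 1.2, 1.3 and 1.4.

## A Probability Tools

**Fact A.1 (Gaussian tails).** The ratio $p/P$ is increasing on $\mathbb R$, and $uP(u)\le p(u)\le(1+u)P(u)$ for $u\ge0$. Integration by parts gives $M(u)=P(u)+up(u)$ and $\mathbb E[Z^4\mathbf 1[Z>u]]=u^3p(u)+3M(u)$. Consequently, for $u>0$ and $y\ge0$,
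$$\max\{p(u),\,up(u),\,(1+u^2)P(u)\}\le M(u)\le(u+1/u)\,p(u),\qquad P(u-y)\le e^{(1+u)y}P(u).$$

**Fact A.2 ([Pla54]).** For $|s|<1$, we have $\Pi'(s)=\exp(-b^2/(1+s))/(2\pi\sqrt{1-s^2})$.

**Fact A.3 ([DFS16], see [SZZ, Lemma E.8]).** On $[-1,1]$, we have $\psi(s)=\sum_{j\ge0}c_js^j$ with $c_j\ge0$ and $\sum_jc_j=1$.

## B A Lower Bound for Every Threshold Activation

Let $k\ge1$ satisfy $k+k^{2/3}<m/2$, and define $u>0$ by $mP(u)=k+k^{2/3}$. Fix $\theta\in(0,1]$. Put $A:=\theta\alpha_{\rm gen}(u)$, or $A:=\theta\alpha_{\rm mon}(u)$ if the network is monotone.

**Theorem B.1 (General version of Theorem 1.1).** *For every $A_0>1$ there are $c>0$ and an integer $C$ with the following property. If $k\ge C$ and $A\ge A_0$, then every fixed-threshold network and every input satisfy*
$$\Pr[\text{layers }1,\dots,L\text{ are }(k,\theta)\text{-good}]\le(1-c)^{\lfloor L/L_*\rfloor},\qquad L_*:=\Big\lceil\frac{\log k+4\log\log k}{2\log A}\Big\rceil+C .$$

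We assume $A>1$ throughout this section. Then $u>1$, because $\alpha_{\rm gen}(u)\le\alpha_{\rm mon}(u)\le u(1+u)/2$. We abbreviate $(k,\theta)$-good to *good*, and we set $\delta_k:=\exp(-k^{1/3}/4)$.

### B.1 Expansion of Tails

Fix a layer and drop its index. If its input has squared norm $e^t$, then its pre-activations have variance $q(t):=e^t+\beta^2$. Its squared output norm is
$$X(t):=\sum_{r=1}^mY_r(t),\qquad Y_r(t):=\phi_r\big(\sqrt{q(t)}\,Z_r\big)^2 .$$
Call $t$ *admissible* if $e^t\ge\theta q(t)$ and $\tau\ge u\sqrt{q(t)}$. The admissible values form an interval.

**Lemma B.2.**

- *(a) If $t$ is not admissible, then the layer is good with probability at most $\delta_k$.*
- *(b) If $t$ is admissible, then $\Pr[Y_r(t)>0]\le1/2$ for all $r$, and $\sum_r\Pr[Y_r(t)>0]\le4k$.*
- *(c) If $t\le t'$ are admissible, then $\Pr[Y_r(t')>y]\ge e^{A(t'-t)}\Pr[Y_r(t)>y]$ for all $r$ and all $y\ge0$.*

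*Proof.* (a) If $e^t<\theta q(t)$, the layer is not good. If $\tau<u\sqrt{q(t)}$, the number of nonzero outputs dominates a binomial variable with mean $k+k^{2/3}\le2k$. By the Chernoff bound, it is at most $k$ with probability at most $\exp(-k^{4/3}/(4k))=\delta_k$.

(b) Each probability is at most $2P(u)\le2P(1)<1/2$, and $2mP(u)\le4k$.

(c) Between $t$ and $t'$ we have $\mathrm d\log q/\mathrm dt\ge\theta$. The set $E:=\{z:\phi_r(z)^2>y\}$ lies in $\{|z|>\tau\}$. At a point $z\in E$, the logarithm of the $\mathcal N(0,q)$ density has derivative $(z^2/q-1)/2\ge\alpha_{\rm gen}(u)$ with respect to $\log q$. Integrating over $t$ and then over $E$ proves the general case.

In the monotone case, $E$ is a union of at most two disjoint rays. A ray with endpoint $z$ has probability $P(v)$, where $v=|z|/\sqrt q\ge u$. The derivative of $\log P(v)$ with respect to $\log q$ is $\alpha_{\rm mon}(v)$, which is at least $\alpha_{\rm mon}(u)$ by Fact A.1. ∎

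### B.2 Structure of Concentrated Sums

The next lemma uses the characteristic function method for concentration functions [Ess68].

**Lemma B.3.** *Let $Y_1,\dots,Y_m\ge0$ be independent with $\Pr[Y_r>0]\le1/2$, and let $\eta>0$. Suppose that $\Pr[\sum_rY_r\in[1,1+\eta]]\ge0.99$. Then $\widetilde Y_r:=Y_r\mathbf 1[Y_r\le10\eta]$ satisfy*
$$\sum_r\mathbb E\widetilde Y_r^2\le35\eta^2,\qquad\sum_r\mathbb E\widetilde Y_r\ge1-8\eta .$$

*Proof.* Let $X:=\sum_rY_r$ and $0\le s\le1/(10\eta)$. Then
$$|\mathbb Ee^{\mathrm isX}|\ge\mathbb E\cos\big(s(X-1-\eta/2)\big)\ge0.99\cos(0.05)-0.01\ge e^{-0.025}.$$
Let $Y_r'$ be an independent copy of $Y_r$. Keeping only the events on which exactly one copy is zero gives
$$1-|\mathbb Ee^{\mathrm isY_r}|^2=\mathbb E[1-\cos(s(Y_r-Y_r'))]\ge2\Pr[Y_r'=0]\,\mathbb E[1-\cos(sY_r)]\ge\mathbb E[1-\cos(sY_r)].$$
By independence, $e^{-0.05}\le\exp(-\sum_r\mathbb E[1-\cos(sY_r)])$, so this sum is at most $0.05$.

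Average over $s\in[0,1/(10\eta)]$ and use $1-\frac{\sin v}{v}\ge\frac17\min\{v^2,1\}$. We obtain
$$\sum_r\mathbb E\min\{Y_r^2/(10\eta)^2,\,1\}\le0.35 .$$
This gives the first claim. It also shows that some $Y_r$ exceeds $10\eta$ with probability at most $0.35$. Hence $\Pr[\sum_r\widetilde Y_r\ge1]\ge0.64$. If the second claim failed, Chebyshev's inequality would bound this probability by $35/64<0.64$. ∎

### B.3 A Two-Point Inequality

For $J\subseteq\mathbb R$, let $g_J(t):=\Pr[\text{the layer is good and }\log X(t)\in J]$.

**Lemma B.4.** *Let $\Delta>0$, $J$ and $\zeta$ be as in one of the following cases.*

- *(i) $\Delta\le10^{-6}$, $J$ is a closed interval of length $\Delta(1-\Delta^{1/4})$, and $\zeta=280\sqrt\Delta$.*
- *(ii) $J$ is a closed interval of length $w<\Delta$, and $\zeta=e^{w-\Delta}$.*
- *(iii) $\Delta\ge\log(8k)$, $J=\mathbb R$, and $\zeta=1/2$.*

*Then either $g_J\le0.99$ everywhere, or*
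$$g_J(t)+g_J(t')\le1+\max\{\zeta,\delta_k\}\qquad\text{whenever }t'-t\ge\Delta/A .$$

*Proof.* Write $g=g_J$. By Lemma B.2(a), we may assume that $t$ and $t'$ are admissible. In cases (i) and (ii), rescale the outputs so that $J$ has left endpoint $0$. Let $I_1,\dots,I_m$ be Bernoulli variables with mean $e^{-\Delta}$, independent of each other and of everything else.

**Case (iii).** Parts (b) and (c) of Lemma B.2 give $g(t)\le\sum_r\Pr[Y_r(t)>0]\le4ke^{-\Delta}\le1/2$.

**Case (ii).** By Lemma B.2(c), the sum $X^-:=\sum_rI_rY_r(t')$ stochastically dominates $X(t)$. Therefore
$$g(t)+g(t')\le\Pr[X^-\ge1]+\Pr[X(t')\le e^w]\le1+\Pr[X^-\ge1,\ X(t')\le e^w].$$
Given the $Y_r(t')$, the mean of $X^-$ is $e^{-\Delta}X(t')$. By Markov's inequality, the last probability is at most $e^{w-\Delta}$.

**Case (i).** Suppose $g(t'')>0.99$ for some $t''$. Let $t_0$ maximize $g$ over $\{t,t',t''\}$. It is admissible, since $\delta_k<0.99$. Replace $t$ by $\min\{t,t_0\}$ and $t'$ by $\max\{t',t_0\}$. This decreases neither $t'-t$ nor $g(t)+g(t')$, so we may assume $t\le t_0\le t'$.

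Since $A(t'-t)\ge\Delta$, we can choose $\kappa_\pm$ with
$$e^{-A(t_0-t)}\le\kappa_-\le1\le\kappa_+\le e^{A(t'-t_0)},\qquad\kappa_+=e^\Delta\kappa_-\le2 .$$
Let $\mu_r$ be the law of $Y_r(t_0)$ restricted to $(0,\infty)$, which has mass at most $1/2$. Let $Y_r^+$ be independent variables with law $\kappa_+\mu_r$ on $(0,\infty)$ and the remaining mass at $0$. Then $I_rY_r^+$ has law $\kappa_-\mu_r$ on $(0,\infty)$.

By Lemma B.2(c), $X(t')$ stochastically dominates $X^+:=\sum_rY_r^+$, and $X^-:=\sum_rI_rY_r^+$ stochastically dominates $X(t)$. Put $\eta:=e^{|J|}-1\le\Delta-\Delta^{5/4}+\Delta^2\le\Delta$. Then
$$g(t)+g(t')\le\Pr[X^-\ge1]+\Pr[X^+\le1+\eta]\le1+\Pr[X^+-X^-\le\eta].$$

We have $X^+-X^-\ge D:=\sum_r(1-I_r)Y_r^+\mathbf 1[Y_r^+\le10\eta]$. The $r$-th summand of $D$ has law $(\kappa_+-\kappa_-)\mu_r$ on $(0,10\eta]$, and $\Delta-\Delta^2\le\kappa_+-\kappa_-\le2\Delta$. Lemma B.3 applies to the $Y_r(t_0)$ and yields
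$$\mathbb ED\ge(\Delta-\Delta^2)(1-8\Delta)\ge\Delta-9\Delta^2,\qquad\operatorname{Var}D\le70\Delta^3 .$$
Hence $\mathbb ED-\eta\ge\Delta^{5/4}-10\Delta^2\ge\Delta^{5/4}/2$. Chebyshev's inequality gives $\Pr[D\le\eta]\le280\sqrt\Delta$. ∎

**Lemma B.5 (Pairing of quantiles).** *Let $0<\epsilon\le1/2$ and $\zeta\ge0$. Let $\nu$ be a measure on $\mathbb R$ of mass at most $1$ that gives mass at most $1-\epsilon$ to every closed interval of length $w$. Let $g:\mathbb R\to[0,1]$ be measurable, with $g(t)+g(t')\le1+\zeta$ whenever $t'-t\ge w$. Then $\int g\,\mathrm d\nu\le1-\epsilon(1-\zeta)$.*

*Proof.* Place the missing mass at $+\infty$ and set $g(+\infty):=0$. Let $Q$ be the quantile function of the resulting probability measure. Fix $0<s<\epsilon'<\epsilon$. The interval $[Q(s),Q(s+1-\epsilon')]$ has mass at least $1-\epsilon'>1-\epsilon$. So either its right endpoint is $+\infty$, or it is longer than $w$. In both cases
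$$g(Q(s))+g(Q(s+1-\epsilon'))\le1+\zeta .$$
Integrating over $s$ gives $\int_0^1g(Q(s))\,\mathrm ds\le\epsilon'(1+\zeta)+1-2\epsilon'$. Now let $\epsilon'\to\epsilon$. ∎

### B.4 Putting It All Together

*Proof of Theorem B.1.* Constants in this proof depend only on $A_0$. Define
$$\nu_\ell(J):=\Pr[\text{layers }1,\dots,\ell\text{ are good and }\log X_\ell\in J].$$
We find $w_\ell>0$ and $\epsilon_\ell\in(0,0.01]$ such that
$$\nu_\ell(J)\le1-\epsilon_\ell\quad\text{for every closed interval }J\text{ of length }w_\ell.\tag{1}$$

**Step 1: the first layer.** Take $w_1:=1/(100\sqrt k)$ and $\epsilon_1:=0.01$. Suppose that (1) fails for $\ell=1$. Then $\log X_0$ is admissible, and after rescaling, Lemma B.3 applies with $\eta=e^{w_1}-1\le1/(50\sqrt k)$. The Cauchy–Schwarz inequality gives
$$(1-8\eta)^2\le\Big(\sum_r\mathbb E\widetilde Y_r\Big)^2\le\sum_r\Pr[Y_r>0]\cdot\sum_r\mathbb E\widetilde Y_r^2\le140k\eta^2<0.06 .$$
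This is impossible, since $1-8\eta\ge0.84$.

**Step 2: induction.** Let $\xi:=\min\{10^{-3/2},\,1-A_0^{-1/2}\}$, and define
$$\Delta_\ell:=Aw_\ell,\qquad w_{\ell+1}:=\Delta_\ell\big(1-\min\{\Delta_\ell^{1/4},\xi\}\big).$$
Call $\ell$ *small* if $\Delta_\ell\le\xi^4$. Put $\zeta_\ell:=280\sqrt{\Delta_\ell}$ for small $\ell$, and $\zeta_\ell:=e^{-\xi\Delta_\ell}$ otherwise. Let $\epsilon_{\ell+1}:=\epsilon_\ell(1-\max\{\zeta_\ell,\delta_k\})$.

By the Markov property, $\nu_{\ell+1}(J)=\int g_J\,\mathrm d\nu_\ell$, where $g_J$ refers to layer $\ell+1$. Let $J$ have length $w_{\ell+1}$. If $g_J\le0.99$ everywhere, then $\nu_{\ell+1}(J)\le1-\epsilon_{\ell+1}$ directly. Otherwise the same bound follows from case (i) or (ii) of Lemma B.4 and from Lemma B.5. So (1) holds for all $\ell$.

Let $N$ be the first index with $\Delta_N\ge\log(8k)$. For large $k$ we have $\delta_k\le1/2$, and the same argument with case (iii) gives
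$$\nu_{N+1}(\mathbb R)\le1-\epsilon_N/2 .$$

**Step 3: bounding $N$.** The choice of $\xi$ ensures $\Delta_{\ell+1}\ge\sqrt A\,\Delta_\ell$. Hence the sum of $\Delta_\ell^{1/4}$ over small $\ell$ is bounded by a constant, and the product of the factors $1-\Delta_\ell^{1/4}$ is bounded below. Every small $\ell$ therefore has $\Delta_\ell\ge cA^\ell/\sqrt k$. So there are at most $\frac{\log k}{2\log A}+C$ small indices.

Growth by a factor $\sqrt A$ then reaches $\log(8k)$ within $\frac{2\log\log k}{\log A}+C$ further steps. Thus $N+1\le L_*$.

**Step 4: bounding $\epsilon_N$.** Each $\zeta_\ell$ is at most $\max\{0.28,e^{-\xi^5}\}<1$. The geometric growth of $\Delta_\ell$ gives $\sum_\ell\zeta_\ell\le C$. Also $N\delta_k\le1/2$ for $k\ge C$. Hence $\epsilon_N\ge2c$ for a constant $c>0$.

We have shown that the first $L_*$ layers are all good with probability at most $1-c$, for every input and every network. Applying this conditionally to consecutive blocks of $L_*$ layers proves the theorem. ∎

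*Proof of Theorem 1.1.* Take $k=2m^{1-\gamma}$, $\theta=1$ and $A_0=2$, and let $\Lambda:=\gamma\log m$. Fact A.1 gives $A=\Lambda-O(\log\Lambda)$, so $\log A=(1-O(1/\Lambda))\log\Lambda$. Since $L_c=O(\Lambda/\log\Lambda)$ and $\log\log k=O(\log A)$, we get $L_*=L_c+O(1)$.

If the success probability exceeds $1-c$, then $L<L_c+C$, which rearranges to $m^{1-\gamma}\ge\Lambda^{2(L-C)}$. This forces $\Lambda=\Omega(L)$, and hence $m\ge L^{\Omega(L)}$. ∎

### B.5 Networks with Biases

Suppose $u\ge3$, and take $\theta=5/u^2$, so that $A\ge2$. Theorem B.1 then applies with $L_*=O(\log k)$. A network that reliably stays nonzero and $k$-sparse for much longer must therefore contain layers with signal share below $5/u^2$. We show that such a layer draws almost all of its firing neurons from $O(k)$ fixed neurons.

**Lemma B.6.** *Let $u\ge3$ and $S:=\{r:|B_{\ell,r}|\ge u-12/u\}$. This set does not depend on the input, and $\mathbb E|S|=O(k)$. Condition on the earlier layers, and suppose that layer $\ell$ has signal share $\theta'\le5/u^2$. Then at least one of the following holds.*

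- *$\|h_\ell\|_0>k$ with probability at least $1-\delta_k$.*
- *$\mathbb E|\operatorname{supp}(h_\ell)\setminus S|\le0.003\,\mathbb E\|h_\ell\|_0$.*

*Proof.* Fact A.1 gives $\mathbb E|S|\le2mP(u-12/u)\le2e^{16}mP(u)=O(k)$. Let $q$ be the variance of the pre-activations. If $\tau_\ell<u\sqrt q$, the first alternative holds as in Lemma B.2(a).

Otherwise, a firing neuron has $|z_{\ell,r}|>u\sqrt q$. Write $B_{\ell,r}=\sqrt{1-\theta'}\,z_{\ell,r}/\sqrt q+\sqrt{\theta'}\,Z$, with $Z$ independent of $z_{\ell,r}$. If the neuron fires and $|Z|\le3$, then
$$|B_{\ell,r}|\ge(1-\theta')u-3\sqrt{\theta'}\ge u-12/u .$$
The second alternative follows from $\Pr[|Z|>3]<0.003$. ∎

## C The Transition for the Thresholded ReLU

Let $\Lambda:=b^2/2=\gamma\log m$ and $\bar k:=mP(b)=\Theta(m^{1-\gamma}/b)$. Given $\log X_{\ell-1}=t$, we have
$$X_\ell=\frac{e^t}{mM(b)}\sum_{r=1}^mZ_r^2\,\mathbf 1[Z_r>u_t],\qquad u_t:=be^{-t/2}.\tag{2}$$
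For fixed $Z_1,\dots,Z_m$, this expression is nondecreasing in $t$. Write its mean as $e^{v(t)}$, so that $v(0)=0$.

**Lemma C.1.** *For all $t$, we have $\Lambda e^{-t}\le v'(t)\le\Lambda e^{-t}+1$. For large $m$ and $t\ge-1/\Lambda$, the variance of (2) is at most $Ce^{2v(t)}/\bar k$. For large $m$ and $0<|t|\le1/\Lambda$,*
$$\Pr\big[\,|\log X_\ell-\Lambda t|>|t|\log\Lambda\ \big|\ \log X_{\ell-1}=t\,\big]\le\frac{C}{\bar k\,t^2\log^2\Lambda}.\tag{3}$$

*Proof.* We have $v(t)=t+\log(M(u_t)/M(b))$, so $v'(t)=1+u_t^3p(u_t)/(2M(u_t))$. By Fact A.1, the fraction lies in $[(u_t^2-1)/2,\,u_t^2/2]$. This gives the first claim.

By the same fact, the variance divided by the squared mean is at most
$$\frac{u_t^2+3}{mM(u_t)}\le\frac{3}{mP(u_t)} .$$
For $t\ge-1/\Lambda$ we have $u_t\le b+2/b$, and so $P(u_t)\ge cP(b)$. This gives the second claim.

For $|t|\le1/\Lambda$, the first claim implies $|v(t)-\Lambda t|\le3|t|$. Chebyshev's inequality now gives (3). ∎

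*Proof of Theorem 1.2.* Put $\Lambda_\pm:=\Lambda\pm\log\Lambda$. Since $L_c=O(\Lambda/\log\Lambda)$, we have $\Lambda_\pm^\ell=\Theta(\Lambda^\ell)$ for $\ell\le2L_c$. Also $\Lambda^{L_c}=m^{(1-\gamma)/2}=\Theta(\Lambda^{1/4}\bar k^{1/2})$.

**Step 1: before the transition.** Let $D_\ell:=\bar k^{-1/2}\Lambda_+^{\ell-1}\log\Lambda$. Then $D_\ell=o(1/\Lambda)$ for $\ell\le L_c-1$. By the variance bound, $|\log X_1|\le D_1$ with probability $1-o(1)$.

Apply (3) at $t=\pm D_\ell$ and use the monotonicity of (2). The failure probabilities form a geometric series with sum $o(1)$. So with probability $1-o(1)$, we have $|\log X_\ell|\le D_\ell$ for all $\ell\le L_c-1$. Given such an input, each neuron of the next layer fires with probability $(1+o(1))P(b)$, by Fact A.1. The Chernoff bound shows that, with probability $1-o(1)$,
$$\bar k/2\le\|h_\ell\|_0\le2\bar k\le2m^{1-\gamma}\qquad\text{for all }\ell\le L_c .$$

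**Step 2: the first layer.** The sum $X_1$ has mean $1$ and variance $(1+o(1))/\bar k$. The third absolute central moments of its terms add up to $O(\bar k^{-2})$, because $\mathbb E[Z^6\mathbf 1[Z>b]]=O(b^6P(b))$. By Lyapunov's theorem, $\sqrt{\bar k}\,(X_1-1)$ converges in law to $\mathcal N(0,1)$.

Let $d_1:=(\bar k\log\Lambda)^{-1/2}$. Each of the events $\log X_1\ge d_1$ and $\log X_1\le-d_1$ then has probability $1/2+o(1)$.

**Step 3: amplification.** Let $d_{\ell+1}:=\Lambda_-\min\{d_\ell,1/\Lambda\}$ and $\ell_0:=\lceil L_c\rceil$. Apply (3) at $t=\pm\min\{d_\ell,1/\Lambda\}$ and use monotonicity. It follows that $\log X_\ell$ has the sign of $\log X_1$, and absolute value at least $d_\ell$, for all $\ell\le\ell_0+1$. The total failure probability of these steps is $O(1/\log\Lambda)+O(L_c\Lambda^2/\bar k)=o(1)$.

For large $m$,
$$d_1\Lambda_-^{\ell_0-1}=\Omega\big(\Lambda^{-3/4}/\sqrt{\log\Lambda}\big)\ge1/\Lambda .$$
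Hence $d_{\ell_0}\ge1/\Lambda$ and $d_{\ell_0+1}\ge1/2$.

**Step 4: the last two layers.** Lemma C.1 gives $v(1/2)\ge\Lambda/3$ and $v(-1/2)\le-\Lambda/2$.

Suppose $\log X_{\ell_0+1}\ge1/2$. By monotonicity and the variance bound, $\log X_{\ell_0+2}\ge\Lambda/4$ with probability $1-o(1)$. Layer $\ell_0+3$ then has $u_t\le be^{-\Lambda/8}=o(1)$, so $(1/2+o(1))m$ of its neurons fire with probability $1-o(1)$.

Suppose $\log X_{\ell_0+1}\le-1/2$. By Markov's inequality, $\log X_{\ell_0+2}\le-\Lambda/4$ with probability $1-o(1)$. Layer $\ell_0+3$ is then nonzero with probability at most $mP(bm^{\gamma/8})=o(1)$. ∎

## D The Critical Density

*Proof of Theorem 1.3.* Both functions $\alpha$ are continuous and increasing on $(0,\infty)$. So $\rho<\rho_*$ is equivalent to $\alpha(u)>1$.

**Impossibility.** Let $\rho<\rho_*$, and apply Theorem B.1 with $k=\rho m$ and $\theta=1$. Then $A\to\alpha(u)>1$, and $L_*=(1+o(1))\frac{\log m}{2\log\alpha(u)}$. At any depth $L\ge L_*$, the success probability is at most $1-c$.

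**Construction.** If $\rho>\rho_*$, we may lower $\rho$ so that $0<\alpha(u)<1$. In both cases, choose a threshold $\tau$ slightly above $u$. Use the activation $\phi(z):=\sqrt{g(z)/(m\,\mathbb Eg(Z))}$ everywhere, where
$$g=\mathbf 1_{(\tau,\infty)}\ \text{ (monotone case)},\qquad g=\mathbf 1_{(\tau,\tau+\eta]}+\eta^2\,\mathbf 1_{(\tau+\eta,\infty)}\ \text{ (general case)},$$
and $\eta>0$ is a small constant.

The conditional mean of $X_\ell$ given $X_{\ell-1}=s$ is the smooth function $V(s)=\mathbb Eg(\sqrt sZ)/\mathbb Eg(Z)$. It satisfies $V(1)=1$ and
$$V'(1)=\frac{\mathbb E[g(Z)(Z^2-1)]}{2\,\mathbb Eg(Z)} .$$
This equals $\alpha_{\rm mon}(\tau)$ in the monotone case. In the general case it tends to $\alpha_{\rm gen}(\tau)$ as $\eta\to0$.

So for any constant $a>\alpha(u)$, we can fix $\tau$, $\eta$, $w\in(0,1)$ and $\rho'<\rho$ such that $|V'(s)|\le a$ and $P(\tau/\sqrt s)\le\rho'$ whenever $|s-1|\le w$. Given $|X_{\ell-1}-1|\le w$, Hoeffding's inequality shows that for every $y>0$,
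$$|X_\ell-1|\le a|X_{\ell-1}-1|+y\qquad\text{and}\qquad\|h_\ell\|_0\le\rho m,$$
except with probability $2e^{-cmy^2}+e^{-cm}$.

If $\rho>\rho_*$, take $a<1$ and $y=(1-a)w$. The bound $|X_\ell-1|\le w$ then persists with failure probability $e^{-\Omega(m)}$ per layer, which gives a depth $e^{\Omega(m)}$.

If $\rho<\rho_*$, take $y=m^{-1/2}\log m$. With probability $1-o(1)$, we get $|X_\ell-1|\le ya^\ell/(a-1)\le w$ for all $\ell\le(1-o(1))\frac{\log m}{2\log a}$. Choosing $a$ close to $\alpha(u)$ completes the proof. ∎

## E The Exponent of $\lambda_*$

In this section the thresholds are norm-scaled, and $k:=m^{1-\gamma}=me^{-b^2/2}$.

### E.1 Lower Bound

**Lemma E.1.** *Let $U,V$ be standard Gaussians with correlation $\cos\omega$, where $0<\omega\le\pi/2$. Let $\chi(\omega)$ be the probability that exactly one of them exceeds $b$. For large $m$:*

- *(a) $m\chi(\omega)\le k\omega/\pi$.*
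- *(b) $1-\psi(\cos\omega)\ge c\min\{b\omega,1\}$, for an absolute constant $c\in(0,1)$.*
- *(c) If $\omega=o(1/b)$, then $1-\psi(\cos\omega)=(1+o(1))\,b\omega/\sqrt{2\pi}$.*
- *(d) $\psi(\cos\omega)=o(1)$, uniformly over $\omega$ bounded away from $0$.*

*Proof.* Since $\chi(\omega)=2(\Pi(1)-\Pi(\cos\omega))$, Fact A.2 gives
$$\chi(\omega)=\frac{e^{-b^2/2}}{\pi}\int_0^\omega\exp\Big(-\frac{b^2}{2}\tan^2\frac y2\Big)\,\mathrm dy .$$
This proves (a). Next, $1-\psi(\cos\omega)=\mathbb E(\varphi(U)-\varphi(V))^2/(2M(b))\ge b^2\chi(\omega)/(2M(b))$. The integrand above is at least $e^{-1/2}$ for $y\le1/b$, and $M(b)=(1+o(1))bp(b)$. This proves (b).

For (c), write $\varphi(U)-\varphi(V)=b(\mathbf 1[U>b]-\mathbf 1[V>b])+R$, where $R:=(U-b)_+-(V-b)_+$. The first term has second moment $b^2\chi(\omega)=(2+o(1))M(b)\,b\omega/\sqrt{2\pi}$. The second is negligible in comparison, since
$$\mathbb ER^2\le2\,\mathbb E[(U-V)^2\mathbf 1[U>b]]=2(1-\cos\omega)^2M(b)+2P(b)\sin^2\omega\le2\omega^2M(b).$$

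For (d), note that $\varphi(U)\varphi(V)\le\varphi((U+V)/2)^2$, and that $(U+V)/2$ has standard deviation $\cos(\omega/2)$. Hence $\psi(\cos\omega)\le M(b/\cos(\omega/2))/M(b)=o(1)$. ∎

Our data points are
$$x_j:=(\cos j\delta,\ \sin j\delta),\qquad j\in\{-1,0,1\},\qquad\delta:=\frac1{bk}.$$
The next two lemmas prove the lower bound of Theorem 1.4.

**Lemma E.2 (The kernels separate the data).** *If $L\ge\lceil\log_2\log m\rceil+3$, then $\lambda_*=\Theta(1/k)$ and $\lambda_L=(1-o(1))/b^2$.*

*Proof.* By Lemma E.1(c), the entry of $K_1$ is $1-d$ for adjacent points and $1-d'$ for the outer pair, where $d=\Theta(1/k)$ and $d'=(2+o(1))d$. The vector $(1,0,-1)$ is an eigenvector with eigenvalue $d'$. On its orthogonal complement, $K_1$ has trace $3-d'$ and determinant $4d-d'-2d^2=(2+o(1))d$. So $\lambda_1=\Theta(1/k)$.

A correlation $1-y$ corresponds to an angle of at least $\sqrt y$. By Lemma E.1(b), one layer therefore turns a gap $y$ into a gap of at least $\min\{\sqrt y,c\}$. Let $\ell_0:=\lceil\log_2\log m\rceil+1$. Since $d\ge1/m$, all gaps in $K_\ell$ are at least $\min\{1/e,c\}$ for $\ell_0\le\ell<L$. By Lemma E.1(d), $K_\ell=I+o(1)$ uniformly for $\ell_0<\ell<L$.

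For the earlier layers, the Schur product theorem shows that every entrywise power of $K_\ell$ of order $j\ge1$ is at least $\lambda_\ell I$. Fact A.3 then gives $\lambda_{\ell+1}\ge(1-c_0)\lambda_\ell$, where $c_0=p(b)^2/M(b)\le m^{-\gamma}$. Thus $\lambda_\ell\ge\lambda_1/2$ for $\ell\le\ell_0$, and $\lambda_*=\Theta(1/k)$.

Finally, $K_{L-1}=I+o(1)$ and $\Pi\le\Pi(1)=P(b)$. So $K_L=(I+o(1))P(b)/M(b)$, and $P(b)/M(b)=(1-o(1))/b^2$. ∎

For every data set, the diagonal entries of $K_L$ equal $P(b)/M(b)$. So this value of $\lambda_L$ is asymptotically maximal.

**Lemma E.3 (The network does not).** *For large $m$, with probability at least $1-4/b$, the three inputs have the same firing set in every layer. In that case $G_L$ has rank at most $2$.*

*Proof.* Let $h_\ell,h_\ell'$ be the hidden vectors of two adjacent inputs. The firing set of the last layer is defined as for a hidden layer, so we may treat all layers as hidden. Put $D_\ell:=\|\widehat h_\ell-\widehat h_\ell'\|_2$, so that $D_0\le\delta$.

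Let $E_\ell$ be the event that the firing sets agree in layers $1,\dots,\ell$ and that $D_0,\dots,D_{\ell-1}\le1$. On $E_\ell$, the two vectors are both zero or both nonzero. If they are zero, they stay equal forever.

Otherwise, condition on the first $\ell$ layers and suppose $D_\ell\le1$. The angle $\omega$ between the two vectors satisfies $\omega\le\pi D_\ell/2$ and $\tan\omega\le2D_\ell$. By Lemma E.1(a), the next firing sets differ with probability at most $kD_\ell/2$. Using Markov's inequality for the event $D_\ell>1$, we obtain
$$\Pr[E_\ell\setminus E_{\ell+1}]\le(1+k/2)\,\mathbb E[D_\ell\mathbf 1_{E_\ell}].\tag{4}$$

The standardized pre-activations of the next layer are $z$ and $z\cos\omega+z'\sin\omega$, where $z,z'$ are independent standard Gaussian vectors. Let $S:=\{r:z_r>b\}$. If the firing sets agree and $S\neq\emptyset$, the two outputs are positive multiples of $z_S$ and $z_S+z_S'\tan\omega$. Hence
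$$D_{\ell+1}\le\frac{2\tan\omega\,\|z_S'\|_2}{\|z_S\|_2}\le\frac{4D_\ell}{b}\cdot\frac{\|z_S'\|_2}{\sqrt{|S|}} .$$
The last fraction has mean at most $1$, since $z'$ is independent of $S$. By induction, $\mathbb E[D_\ell\mathbf 1_{E_\ell}]\le(4/b)^\ell\delta$.

For $b\ge8$ and $k\ge2$, summing (4) over all $\ell$ gives at most $2k\delta=2/b$. A union bound over the two adjacent pairs proves the first claim.

When all firing sets agree, the three vectors $h_{j,L-1}$ are the images of the $x_j\in\mathbb R^2$ under one linear map. The matrix $G_L$ is then a scalar multiple of their Gram matrix, which has rank at most $2$. ∎

### E.2 Upper Bound

**Lemma E.4.** *Let $\delta\in(0,1)$, $\epsilon:=C\log(2mnL/\delta)/\sqrt k$ and $\eta:=\epsilon/\sqrt{\lambda_*}$. Suppose $L\eta\le c$, where $C$ and $c$ are suitable absolute constants. Then, with probability at least $1-\delta$, for all $i,j$, both $\langle h_{i,L-1},h_{j,L-1}\rangle$ and $\langle\widehat h_{i,L-1},\widehat h_{j,L-1}\rangle$ are within $O(L\eta)$ of $(K_{L-1})_{ij}$.*

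*Proof.* For a pair $i\ne j$, let $d_\ell:=1-(K_\ell)_{ij}$ and $\widehat d_\ell:=1-\langle\widehat h_{i,\ell},\widehat h_{j,\ell}\rangle$. Let $F(d):=1-\psi(1-d)$, so that $d_\ell=F(d_{\ell-1})$.

**Step 1: one layer.** Condition on the layers before $\ell$. Put $v_i:=h_{i,\ell}/\|h_{i,\ell-1}\|_2$ and $\mu:=F(\widehat d_{\ell-1})\in[0,1]$. The quantities $\|v_i\|_2^2$ and $\frac12\|v_i-v_j\|_2^2$ are sums of $m$ independent nonnegative terms, with means $1$ and $\mu$.

Set a term to zero if one of its standardized pre-activations exceeds $C'\sqrt{\log(2mnL/\delta)}$ in absolute value. For a large constant $C'$, this affects no term in any layer except with probability $\delta/2$. By the Cauchy–Schwarz inequality, it changes each mean by at most $1/m$.

Since $mM(b)\ge k/\sqrt{2\pi}$, the truncated terms are at most $R=O(\log(2mnL/\delta)/k)$. The variance of each sum is then at most $R$ times its mean. Bernstein's inequality and a union bound give, with probability at least $1-\delta$, for all layers and pairs,
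$$\big|\|v_i\|_2^2-1\big|\le\epsilon,\qquad\Big|\tfrac12\|v_i-v_j\|_2^2-\mu\Big|\le\epsilon\sqrt\mu+\epsilon^2 .$$
In particular, all hidden vectors are nonzero and $\|h_{i,L-1}\|_2^2=1\pm O(L\epsilon)$. From the identity
$$\widehat d_\ell=\frac{\|v_i-v_j\|_2^2-(\|v_i\|_2-\|v_j\|_2)^2}{2\|v_i\|_2\|v_j\|_2},$$
we get, for an absolute constant $C_1$,
$$|\widehat d_\ell-\mu|\le C_1(\epsilon\sqrt\mu+\epsilon^2).\tag{5}$$

**Step 2: propagation.** For $\ell\ge1$, both $d_\ell$ and $\widehat d_\ell$ lie in $[0,1]$, because $\varphi\ge0$. By Fact A.3, $F$ is concave and nondecreasing on $[0,1]$, with $F(0)=0$. So for $d,\widehat d\in[0,1]$,
$$|\widehat d-d|\le sd\quad\Longrightarrow\quad|F(\widehat d)-F(d)|\le sF(d).\tag{6}$$
For $1\le\ell\le L-2$ we have $d_\ell\ge\lambda_*$, since $d_\ell$ is an eigenvalue of a $2\times2$ principal submatrix of $K_\ell$.

We claim that $|\widehat d_\ell-d_\ell|\le3C_1\ell\eta\,d_\ell$ for $1\le\ell\le L-2$. At layer $1$ we have $\mu=d_1$. At a later layer, the induction hypothesis and (6) give $|\mu-d_\ell|\le3C_1(\ell-1)\eta\,d_\ell\le d_\ell$. In both cases, (5) adds an error of at most
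$$C_1\big(\epsilon\sqrt{2d_\ell}+\epsilon^2\big)\le C_1\big(\sqrt2\,\eta+\eta^2\big)d_\ell\le3C_1\eta\,d_\ell .$$
This proves the claim.

At layer $L-1$, (5) and (6) give the absolute bound $3C_1(L-2)\eta+2C_1\epsilon=O(L\eta)$, since $d_{L-1}\le1$ and $\epsilon\le\eta$. Multiplying by the norms gives the bound on the inner products. ∎

We now insert this lemma into the convergence proof of [SZZ]. That proof uses $\lambda_*$ only to compare the hidden vectors with the kernels (their Lemma E.9). Its other parts, the proof of their Lemma E.11 and the argument on events (E1)–(E4) in their Section F, establish the following statement.

**Fact E.5 (From the proof of [SZZ, Theorem 1.1]).** There are absolute constants $c',C>0$ with the following property. Let $n\ge2$, $\delta_0:=e^{-\log^2n}$, and $k\ge Cn^4L^2\lambda_L^{-4}\log^C(mnL)$. Suppose that, with probability at least $1-\delta_0/2$, all inner products and correlations of the vectors $h_{i,L-1}$ are within $c'\lambda_L^2/n^2$ of the corresponding entries of $K_{L-1}$. Then, for bounded labels $y$ and $T\le\operatorname{poly}(n)$, with probability $1-1/\operatorname{poly}(n)$ the predictions $f_t$ of their algorithm satisfy $\|f_{t+1}-y\|_2\le\frac13\|f_t-y\|_2$ for all $t<T$.

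*Proof of the upper bound in Theorem 1.4.* Apply Lemma E.4 with $\delta=\delta_0/2$. Its error is $O\big(L\log^2(mnL)/\sqrt{k\lambda_*}\big)$. Under the stated width condition, the hypothesis $L\eta\le c$ holds and this error is at most $c'\lambda_L^2/n^2$. Since $\lambda_*\le1$, the width hypothesis of Fact E.5 holds as well, and the conclusion follows. ∎
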